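\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}

\title{Unilateral reorganization of minimally persistent formations under symmetric sensing constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how a minimally persistent formation can be reorganized when each agent may only follow its neighbors in a given undirected sensing graph. The only operation allowed is the edge reorientation, in which one agent replaces one of its targets by another while the formation stays minimally persistent. In the plane we find a complete invariant: two formations can be transformed into each other if and only if every agent has the same out-degree in both, within each connected component of the rigidity matroid of the sensing graph. Fewer than $18n^2$ operations then suffice for $n$ agents. It follows that a rigid 3-connected sensing graph allows every out-degree preserving reorganization in the plane exactly when it is globally rigid. In each fixed dimension $d\geq 3$, by contrast, we prove that deciding whether a reorganization exists is PSPACE-complete, and that superpolynomially many operations can be necessary.
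\end{abstract}

\section{Introduction}\label{sec:intro}

A group of autonomous vehicles can hold its shape while moving by regulating only a few of its inter-agent distances. When each of these distances is entrusted to a single agent, the formation is described by a directed graph, where an edge $(i,j)$ means that $i$ regulates its distance to $j$. The graphs for which this preserves the shape are called persistent \cite{HADB,YHFAB}, and minimally persistent if no edge is superfluous. In the plane, the minimally persistent graphs are the orientations of minimally rigid graphs with all out-degrees at most two. The agents with fewer than two outgoing edges have degrees of freedom, and they steer the formation.

Hendrickx, Fidan, Yu, Anderson and Blondel \cite{HFYAB} showed that in the plane any minimally persistent graph can be turned into any other by vertex additions, edge splittings, their inverses, and edge reversals. These transformations remove and reinsert agents, pass the degrees of freedom from one agent to another, and may connect any pair of agents. The same authors suggested a more basic operation, the \emph{edge reorientation}, which replaces an edge $(i,j)$ by an edge $(i,k)$, but did not develop it \cite[Remark 2 and Section 5]{HFYAB}. This operation is unilateral, like the constraints themselves. Only agent $i$ changes its behavior, and the steering of the formation stays with the same agents.

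We ask here \emph{which formations can be reached by edge reorientations alone, when an agent can only follow the agents that it senses}. We assume that sensing is fixed and symmetric, as it is for agents with a common sensing range in a formation of constant shape. It is then described by an undirected graph. Sensing restrictions have been considered in the construction of minimally persistent formations \cite{WG}, but this reachability question does not seem to have been raised. In the plane, its answer is governed by the connected components of the rigidity matroid, which Jackson and Jord\'an \cite{JJ} used to characterize global rigidity. Among rigid 3-connected sensing graphs, those that allow every out-degree preserving reorganization turn out to be the globally rigid ones, which are also the graphs needed for unique network localization \cite{Aspnes}.

The closest earlier results belong to combinatorial reconfiguration. The formations with prescribed out-degrees are the common bases of two matroids, and an edge reorientation exchanges a single element. Ito et al.\ \cite{Ito23} showed that single exchanges connect all arborescences of a digraph with a given root, and Kobayashi, Mahara and Schwarcz \cite{KMS} extended this to unions of $k$ disjoint spanning arborescences. Up to the direction of the edges, these are the analogues of our formations with the count $k|V|-k$ in place of $2|V|-3$. The proof in \cite{KMS} uncrosses tight sets that may share only one vertex. This is impossible for the count $2|V|-3$, and we shall see that the conclusion fails too. The same paper gives an exponential query lower bound for general matroids presented by oracles, which does not settle the complexity for an explicit class such as rigidity matroids.

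In Section \ref{sec:prelim} we recall what we need about rigidity and persistence. In Section \ref{sec:plane} we build two macro-operations from edge reorientations, and use them to determine exactly which two-dimensional formations can be reached from a given one, with a quadratic bound on the number of operations (Theorem \ref{thm:main}). We then characterize the sensing graphs in which the out-degrees are the only obstruction (Theorem \ref{thm:free}). In Section \ref{sec:space} we prove that reachability is PSPACE-complete in each fixed dimension $d\geq3$ (Theorem \ref{thm:hard}). Section \ref{sec:concl} lists some open questions.

\section{Formations in a sensing graph}\label{sec:prelim}

This section fixes the notation and collects known results. Rigidity always means generic rigidity, and paths and cycles have no repeated vertex.

\subsection{Minimally rigid graphs and $M$-components}

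The \emph{rigidity matroid} of a graph in $\R^d$ is the matroid on its edges defined by the rows of the rigidity matrix at generic positions \cite{Whiteley}. A graph on $n\geq d$ vertices is rigid if this matroid has rank $dn-\binom{d+1}{2}$, and minimally rigid if its edges are moreover independent. The rest of this subsection concerns $d=2$.

For a graph $(V,B)$ and $X\subseteq V$, let $B(X)$ be the set of edges with both ends in $X$. By Laman's theorem \cite{Laman}, $(V,B)$ is minimally rigid if and only if $|B(X)|\leq 2|X|-3$ whenever $|X|\geq2$, with equality for $X=V$. A set of at least two vertices for which equality holds is called \emph{tight}. It induces a minimally rigid, and hence connected, subgraph. The following facts are standard (see \cite{BJ,JJ}).

\begin{prop}\label{prop:tight}
Let $(V,B)$ be minimally rigid in the plane.
\begin{itemize}
\item[(a)] If $X$ and $Y$ are tight and $|X\cap Y|\geq2$, then $X\cap Y$ and $X\cup Y$ are tight, and $B(X\cup Y)=B(X)\cup B(Y)$.
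\item[(b)] For every pair of vertices $e\notin B$, there is a smallest tight set $X_e$ containing both ends of $e$. The unique circuit in $B+e$, called the fundamental circuit of $e$, is $B(X_e)+e$. Thus, for $g\in B$, the graph $(V,B+e-g)$ is minimally rigid if and only if $g\in B(X_e)$.
\end{itemize}
\end{prop}

Two edges of a graph $H$ belong to the same \emph{$M$-component} if they are equal or lie in a common circuit of its rigidity matroid. This partitions the edges of $H$. As in every matroid, the $M$-components are the connected components of the hypergraph on the edges of $H$ formed by the fundamental circuits of any one basis \cite[Section 4.3]{Oxley}. The sets $X_e$ and the $M$-components can be computed in polynomial time \cite{BJ}. A graph without isolated vertices is \emph{$M$-connected} if it has a single $M$-component.

A graph is \emph{globally rigid} if its edge lengths determine every generic placement of its vertices up to congruence. Building on \cite{Hendrickson,Connelly}, Jackson and Jord\'an proved the following.

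\begin{prop}[\cite{JJ}]\label{prop:JJ}
A graph on at least four vertices is globally rigid in the plane if and only if it is 3-connected and $M$-connected. Every 6-connected graph has this property.
\end{prop}

\subsection{Minimally persistent graphs}\label{sec:minper}

A directed graph is minimally persistent in $\R^d$ if and only if it is an orientation of a minimally rigid graph in which all out-degrees are at most $d$ \cite{HADB,YHFAB}. The reader may take this as the definition. A vertex $v$ of such a graph has $d-d^+(v)$ \emph{degrees of freedom}, and is a \emph{leader} if $d^+(v)=0$.

In the plane there are three degrees of freedom in total. Every minimally rigid graph has a minimally persistent orientation, and the three degrees of freedom can be placed on any vertices, with at most two on each \cite[Proposition 3 and Section 3.2]{HFYAB}. We write $d_X^+(v)$ for the out-degree of $v$ in the subgraph induced by $X$. A tight set induces a minimally persistent graph, so that
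\begin{equation}\label{eq:three}
\sum_{v\in X}\bigl(2-d^+_X(v)\bigr)=3\qquad\text{for every tight set }X,
\end{equation}
and \cite[Proposition 4]{HFYAB} takes the following form.

\begin{prop}\label{prop:path}
Let $X$ be a tight set of a minimally persistent graph in the plane, and let $i,j\in X$ satisfy $d_X^+(i)\geq1$ and $d_X^+(j)\leq1$. Then there is a directed path from $i$ to $j$ inside $X$.
\end{prop}

\subsection{Edge reorientation}

Let $H=(V,E)$ be a simple undirected graph on $n$ vertices, the \emph{sensing graph}. A \emph{formation in $H$} is a minimally persistent graph on $V$ whose underlying undirected graph is contained in $H$. An \emph{edge reorientation} replaces an edge $(i,j)$ of a formation in $H$ by another edge $(i,k)$, provided that the result is again a formation in $H$. We say that $i$ \emph{drops} $ij$ and \emph{takes} $ik$. Two formations in $H$ are \emph{equivalent} if a sequence of edge reorientations leads from one to the other. The operation is reversible and preserves all out-degrees.

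In the plane, Proposition \ref{prop:tight}(b) tells when a single operation is possible: $i$ can replace $(i,j)$ by an unused edge $ik$ of $H$ if and only if $j\in X_{ik}$. Our concern is what sequences of such operations can achieve.

\section{Reorganization in the plane}\label{sec:plane}

Throughout this section, $d=2$. We first show that an unused edge of $H$ lets the agents exchange edges and reverse cycles inside its fundamental circuit. We then show that overlapping circuits can be made to work together.

\subsection{Edge exchange and cycle reversal}

The next two macro-operations move the unused edge along a directed path. The idea is familiar from alternating paths in matching reconfiguration \cite{Ito11}, and the counting argument is that of the pebble game \cite{JH}.

\begin{prop}\label{prop:macro}
Let $G$ be a formation in $H$ with underlying edge set $B$, and let $e\in E\setminus B$.
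\begin{itemize}
\item[(a)] For every $g\in B(X_e)$, at most $n$ edge reorientations lead from $G$ to a formation with underlying edge set $B+e-g$.
\item[(b)] Any directed cycle of $G$ inside $X_e$ can be reversed by at most $2n$ edge reorientations, the rest of the formation being unchanged at the end.
\end{itemize}
\end{prop}

\begin{proof}
Let $R$ be the set of vertices that can be reached from an end of $e$ by a directed path inside $X_e$. No edge goes from $R$ to $X_e\setminus R$, so (\ref{eq:three}) gives $|B(R)|=\sum_{v\in R}d^+_{X_e}(v)\geq2|R|-3$. Hence $R$ is tight, and $R=X_e$ by minimality.

Write $e=v_{-1}v_0$, and let $v_0,v_1,\dots,v_r$ be a directed walk inside $X_e$ with no repeated edge. To \emph{slide} along this walk, let $v_t$ replace $(v_t,v_{t+1})$ by $(v_t,v_{t-1})$, successively for $t=0,\dots,r-1$. After step $t$, the out-degrees are unchanged and the underlying edge set is $B+e-v_tv_{t+1}$. By Proposition \ref{prop:tight}(b), each step is an edge reorientation.

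For (a), slide along a directed path from an end of $e$ to the tail of $g$, followed by $g$.

For (b), let $Z$ be the cycle, and let $v_0,\dots,v_k$ be a shortest directed path inside $X_e$ from an end of $e$ to $Z$. Slide along this path and once around $Z$. The last edge $(z,v_k)$ of $Z$ has then been dropped. Let $v_k$ replace $(v_k,v_{k-1})$ by $(v_k,z)$, which completes the reversal of $Z$. Then let $v_t$ replace $(v_t,v_{t-1})$ by $(v_t,v_{t+1})$ for $t=k-1,\dots,0$. In the end the path is restored and $e$ is unused again. At each step the underlying edge set is $B+e$ minus one edge of the fundamental circuit, and there are $2k+|Z|+1\leq2n$ steps.
\end{proof}

\subsection{Chains of tight sets}

In this subsection we fix a minimally rigid graph $(V,B)$ and consider its minimally persistent orientations. Two of them with the same out-degrees differ by cycle reversals \cite[Proposition 6]{HFYAB}. These cycles need not lie inside any set $X_e$, however, so we have to manage with a restricted supply of cycles.

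A \emph{chain} is a sequence $X_1,\dots,X_k$ of tight sets such that for each $i>1$, the set $B(X_i)$ meets $B(X_j)$ for some $j<i$. We put $W_i=X_1\cup\dots\cup X_i$ and $W_0=\varnothing$. By Proposition \ref{prop:tight}(a), for $i\geq1$ the set $W_i$ is tight and $B(W_i)=B(X_1)\cup\dots\cup B(X_i)$, and for $i>1$ the set $X_i\cap W_{i-1}$ is tight. A directed cycle is \emph{covered} by the chain if it lies inside one of the sets $X_i$.

The main obstacle is a vertex $b$ that is the leader of the intersection of two tight sets, for no directed path of the intersection can then start at $b$. The next lemma removes this obstacle by carrying one outgoing edge of $b$ from set to set.

\begin{lem}\label{lem:rotate}
Let $W$ be the union of a chain, $I\subseteq W$ a tight set, and $a,b$ distinct vertices of $I$ with $d_W^+(a)\leq1$ and $d_W^+(b)\geq1$. Let $\delta$ be the number of edges of $B(W)$ incident to $b$. By successively reversing at most $\delta-1$ covered cycles, one can obtain $d_I^+(b)\geq1$.
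\end{lem}

\begin{proof}
Say that two tight sets are \emph{linked} if they induce a common edge incident to $b$. Suppose that $X_j$ contains $b$ and is not the first set of the chain to do so. The tight set $X_j\cap W_{j-1}$ induces an edge incident to $b$, so $X_j$ is linked to an earlier set. The sets of the chain that contain $b$ are thus all connected through links. Moreover, $I$ is linked to one of them, and one of them induces an edge leaving $b$.

Hence there is a sequence $I=Y_0,Y_1,\dots,Y_m$ in which consecutive sets are linked, $Y_1,\dots,Y_m$ belong to the chain, and $d^+_{Y_m}(b)\geq1$. Take $m$ minimal, and choose one linking edge for each consecutive pair. By minimality these $m$ edges are distinct and all enter $b$, so $m\leq\delta-1$. Reversing a covered cycle does not change $d_W^+$. It therefore suffices to show that if $m\geq1$, one such reversal decreases the minimal value of $m$.

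Let $Y=Y_0\cup\dots\cup Y_{m-1}$ and $J=Y\cap Y_m$. By Proposition \ref{prop:tight}(a), the sets $Y$, $J$ and $Y\cup Y_m$ are tight, and
\[
B(Y)=B(Y_0)\cup\dots\cup B(Y_{m-1}),\qquad B(Y\cup Y_m)=B(Y)\cup B(Y_m).
\]
In particular $d_Y^+(b)=0$. In the subset $Y\cup Y_m$ of $W$, the vertex $b$ has positive out-degree and $a$ has out-degree at most one. Proposition \ref{prop:path} gives a directed path from $b$ to $a$ inside this set. Let $c$ be its first vertex after $b$ that belongs to $Y$, and $Q$ its part from $b$ to $c$. No edge of $Q$ is in $B(Y)$: the first because $d_Y^+(b)=0$, and the others because their tails are outside $Y$. So $Q$ lies inside $Y_m$, and $c\in J$.

Since $d_J^+(b)=0$, equation (\ref{eq:three}) gives $d_J^+(c)\geq1$, and there is a directed path from $c$ to $b$ inside $J$. Together with $Q$, whose interior avoids $Y$, it forms a directed cycle inside $Y_m$. After this cycle is reversed, some edge of $B(Y)$ leaves $b$. This edge belongs to $B(Y_i)$ for some $i<m$, as required.
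\end{proof}

\begin{prop}\label{prop:glue}
Let $W$ be the union of a chain, and let $G$ and $G'$ be minimally persistent orientations of $(V,B)$ in which $d_W^+$ is the same. Then $G$ can be made to agree with $G'$ on $B(W)$ by successively reversing at most $4|B(W)|$ covered cycles.
\end{prop}

\begin{proof}
Call an edge of $B(W)$ \emph{wrong} if its current direction differs from its direction in $G'$. As $d_W^+$ never changes, each vertex is entered and left by equally many wrong edges. Every wrong edge thus lies on a directed cycle of wrong edges. Let $\delta(v)$ be the number of edges of $B(W)$ incident to $v$.

We correct the sets $P_i=B(W_i)\setminus B(W_{i-1})\subseteq B(X_i)$ in the order $i=k,\dots,1$. Suppose that all wrong edges are in $B(W_i)$ and that one of them is in $P_i$. Let $Z$ be a directed cycle of wrong edges through it. We perform the following \emph{round}.

If all the edges of $Z$ are in $P_i$, then $Z$ is covered and we reverse it. Otherwise $i>1$, and we take a maximal subpath $Q$ of $Z$ with edges in $P_i$, going from $a$ to $b\neq a$. The edges of $Z$ that enter $a$ and leave $b$ belong to $B(W_{i-1})$. Hence $a$ and $b$ lie in the tight set $I=X_i\cap W_{i-1}$, and $d^+_{W_{i-1}}(b)\geq1$. We also have $d^+_{W_{i-1}}(a)\leq1$, because an edge of $P_i$ leaves $a$. Lemma \ref{lem:rotate}, applied to the chain $X_1,\dots,X_{i-1}$, yields $d_I^+(b)\geq1$ after at most $\delta(b)-1$ reversals, none of which affects $P_i$. By Proposition \ref{prop:path}, there is now a directed path from $b$ to $a$ inside $I$. We follow it until it first meets $Q$ again, and return to $b$ along $Q$. This gives a directed cycle inside $X_i$, which we reverse. The last edge of $Q$ is thereby corrected, and now leaves $b$.

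A round only reverses wrong edges of $P_i$ and edges of $B(W_{i-1})$. The edges of $P_i$ that it corrects are therefore never reversed again. In both cases, one of them leaves a vertex $v$ in $G'$ such that the round used at most $\delta(v)$ reversals. At most two edges leave each vertex in $G'$, so the process ends after at most $2\sum_{v\in W}\delta(v)=4|B(W)|$ reversals.
\end{proof}

\subsection{Obtaining all equivalent formations}

Given a formation in $H$ and an $M$-component $K$ of $H$, the \emph{load} of a vertex $v$ in $K$ is the number of edges of the formation that leave $v$ and belong to $K$.

\begin{thm}\label{thm:main}
Two formations in the plane with the same undirected sensing graph $H$ are equivalent if and only if every vertex has the same load in both, in every $M$-component of $H$. This can be decided in polynomial time. When it holds, a sequence of fewer than $18n^2$ edge reorientations between them can be found in polynomial time.
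\end{thm}

\begin{proof}
The edge dropped and the edge taken in a reorientation leave the same vertex, and lie in a common circuit by Proposition \ref{prop:tight}(b). The loads are therefore invariant.

Conversely, let $G$ and $G'$ have the same loads. If their underlying graphs differ, let $e$ be an edge used by $G'$ and not by $G$. Its fundamental circuit with respect to $G$ contains an edge $g$ not used by $G'$, since the edges of $G'$ are independent. We exchange $g$ for $e$ by Proposition \ref{prop:macro}(a). After at most $2n-3$ exchanges, that is, at most $n(2n-3)$ reorientations, the two formations have the same underlying edge set $B$. They still have the same loads.

Let $K$ be an $M$-component. If $K$ is a single edge, the loads determine its direction. Otherwise $K$ is the union of the fundamental circuits of the edges $e\in K\setminus B$. These circuits form a connected hypergraph, and two of them can only share edges of $B$. The corresponding sets $X_e$ can thus be ordered into a chain, whose union $W$ satisfies $B(W)=B\cap K$. So $d_W^+$ is the load in $K$. By Propositions \ref{prop:glue} and \ref{prop:macro}(b), at most $8n|B\cap K|$ reorientations make the formations agree on $B\cap K$, with no other change.

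Doing this for every $K$, we use at most $9n(2n-3)<18n^2$ reorientations in all. Every step only requires the sets $X_e$ and graph searches, which take polynomial time.
\end{proof}

As an illustration, take a triangle $1,2,3$, and complete each of its edges into a copy of $K_4$ with two new vertices. Orient the triangle cyclically, and let each new vertex follow its two neighbors in the triangle. This is a formation, and its three fundamental circuits are the three copies of $K_4$. As they share no edge, they are the $M$-components. Reversing the triangle would move the outgoing edge of vertex $1$ to another component. It is thus impossible, although every sensing link is redundant.

\subsection{Relation with global rigidity}

We say that $H$ is \emph{reorganizable} if it contains a formation and any two formations in $H$ with the same out-degrees are equivalent.

\begin{thm}\label{thm:free}
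In the plane, a rigid graph on at least three vertices is reorganizable if and only if it is $M$-connected.
\end{thm}

\begin{proof}
If $H$ is $M$-connected, the loads are the out-degrees and Theorem \ref{thm:main} applies.

Otherwise, take a minimally rigid spanning subgraph of $H$. It is connected and meets every $M$-component, so it has two edges $av$ and $vb$ in different $M$-components. Orient it as a formation with $d^+(v)=0$ and $d^+(b)=1$ (see Section \ref{sec:minper}). This formation contains $(a,v)$ and $(b,v)$, and $d^+(a)=2$. By Proposition \ref{prop:path} there is a directed path from $a$ to $b$, which avoids the leader $v$. Reverse this path and the edge $(b,v)$. The vertices $a$, $b$ and $v$ now have out-degree one, so we have another formation, in which $(a,v)$ and $(v,b)$ lie on a directed cycle. Reversing this cycle preserves all out-degrees, but moves the only outgoing edge of $v$ to another $M$-component. The last two formations are thus not equivalent.
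\end{proof}

Together with Proposition \ref{prop:JJ}, this gives a new characterization of global rigidity.

\begin{cor}\label{cor:global}
In the plane, a graph on at least four vertices is globally rigid if and only if it is 3-connected and reorganizable. In particular, every 6-connected graph is reorganizable.
\end{cor}

One spare link can be enough: a wheel has only $2n-2$ edges, and is reorganizable because it is a circuit.

\begin{rem}\label{rem:oneway}
Symmetry of sensing cannot simply be dropped. If three agents sense each other, and a fourth one senses them without being sensed, a cyclic triangle on the first three cannot be reversed, although $K_4$ is $M$-connected. On the other hand, adding one-way links to a reorganizable graph $H$ does no harm. If a formation uses a link $g\notin E$, the rigidity of $H$ gives an unused $e\in E$ with $g\in B(X_e)$. We slide from $e$ towards $g$, and stop as soon as a link outside $E$ has been dropped. Only edges of $H$ are taken, and repeating this leads to a formation in $H$.
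\end{rem}

\section{Reorganization in three and higher dimensions}\label{sec:space}

We now fix $d\geq3$ and show that, unless $\mathrm{P}=\mathrm{PSPACE}$, no efficiently testable criterion can replace Theorem \ref{thm:main}. We use the following result of Gopalan, Kolaitis, Maneva and Papadimitriou \cite{GKMP}. Join two solutions of a 3-CNF formula if they differ in exactly one variable. Then deciding whether two given solutions are connected is PSPACE-complete, and there are formulas on $p$ variables with connected solutions at distance $2^{\Omega(\sqrt p)}$.

We first translate a formula into a system of linear forms, then realize these forms by edges of a graph, and finally prevent all the other edges from being reoriented.

\subsection{Switching between linear forms}\label{sec:forms}

Let $\varphi$ be a satisfiable formula with at least one clause. We may assume that each clause $c$ has between one and three literals, on distinct variables, and that every variable occurs. In the linear forms below, \emph{every coefficient displayed as $1$ may be any nonzero number}. Only the supports will matter.

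Let $y$ be a variable with occurrences $o_1,\dots,o_m$, of which the first $k$ are negative and the others positive. We give $y$ a row of \emph{cells} $0,1,\dots,m+1$. For $1\leq j\leq m$, cell $j$ corresponds to $o=o_j$ and has two coordinates $\alpha_o$ and $\beta_o$. Its \emph{left form} and \emph{right form} are respectively $\beta_o$ and $\alpha_o$ if $o$ is negative, and $\alpha_o$ and $\beta_o$ if $o$ is positive. Cells $0$ and $m+1$ have one coordinate each, $\beta_y^-$ and $\beta_y^+$, which serve as the right form of cell $0$ and the left form of cell $m+1$. We also define, for each occurrence $o$, variable $y$ and clause $c$,
\[
\gamma_o=\alpha_o+\beta_o,\qquad
\rho_y=\beta_y^-+\beta_{o_1}+\dots+\beta_{o_m}+\beta_y^+,\qquad
\rho_c=\sum_{o\in c}\alpha_o.
\]
The forms $\rho_y$ and $\rho_c$ are \emph{permanent}. The other forms are partitioned into \emph{groups}, each group $g$ having a quota $s_g\leq2$.
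\begin{itemize}
\item For $0\leq j\leq m$, group $j$ of the variable $y$ consists of the right form of cell $j$ and the left form of cell $j+1$. Its quota is $1$.
\item The group of the clause $c$ consists of the forms $\gamma_o$ with $o\in c$. Its quota is $|c|-1$.
\end{itemize}
A \emph{state} picks all the permanent forms and $s_g$ forms from each group $g$. It thus picks $m+2$ forms for each variable with $m$ occurrences, and $|c|$ forms for each clause $c$. Their total number equals the number of coordinates. A state is \emph{regular} if the picked forms are linearly independent. A \emph{switch} goes from a regular state to a regular state by replacing one form by another of the same group.

The \emph{witness} of a clause is its occurrence $o$ for which $\gamma_o$ is not picked. An occurrence $o$ is \emph{violated} if it is a witness and $\alpha_o$ is picked. A variable is \emph{in position $h$}, where $0\leq h\leq m+1$, if its groups pick the right forms of the cells $j<h$ and the left forms of the cells $j>h$. A state is \emph{legal} if every variable is in some position and no occurrence is violated.

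\begin{lem}\label{lem:legal}
Every legal state is regular, and every switch from a legal state leads to a legal state.
\end{lem}

\begin{proof}
We start with an observation valid in any state.
\begin{itemize}
\item[$(*)$] If $y$ is in some position $h$ and has no violated occurrence, then all the $\beta$-coordinates of $y$ lie in the span of $\rho_y$ and the picked non-permanent forms.
\end{itemize}
Indeed, in each cell other than $h$, either the $\beta$-coordinate is picked or both $\alpha_o$ and $\gamma_o$ are. The $\beta$-coordinate of cell $h$ is then obtained from $\rho_y$.

In a legal state, the picked forms thus span all the $\beta$-coordinates. They span $\alpha_o$ through $\gamma_o$ when $o$ is not a witness, and then through $\rho_c$ when $o$ is the witness of $c$. As there are as many picked forms as coordinates, the state is regular.

Suppose now that replacing one form within a group turns a legal state into a state that is not legal. We show that the new state is not regular. There are three cases.
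\begin{itemize}
\item The group is that of a clause. The new witness is then the only violated occurrence.
\item It is group $h-1$ or $h$ of a variable in position $h$. This variable moves to position $h-1$ or $h+1$, so one of its occurrences must have become violated.
\item It is another group of a variable. Both $\alpha_o$ and $\beta_o$ are then picked for some occurrence $o$ of this variable. If $\gamma_o$ is picked too, these three forms are dependent and we are done. Otherwise $o$ is violated.
\end{itemize}
We may thus assume that an occurrence $o$ of a variable $y$ in a clause $c$ is violated, and that $(*)$ applies to every variable except $y$. Each other occurrence $o'$ in $c$ belongs to another variable, and $\gamma_{o'}$ is picked. So $\alpha_{o'}$ is spanned by the picked forms other than $\rho_c$. The same holds for $\alpha_o$, which is picked. Hence $\rho_c$ depends on the other picked forms.
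\end{proof}

A state \emph{represents} a solution of $\varphi$ if every false variable is in position $0$, every true variable is in its last position $m+1$, and every witness is a true literal. Such a state is legal.

\begin{prop}\label{prop:switch}
Two states representing solutions of $\varphi$ are joined by a sequence of switches if and only if these solutions are connected. The number of switches is at least the distance between the solutions.
\end{prop}

\begin{proof}
By Lemma \ref{lem:legal}, all the states in such a sequence are legal. In a legal state, declare a variable in position $h$ true if $h>k$, where $k$ is its number of negative occurrences. If its occurrence $o_j$ is a witness, then $\alpha_{o_j}$ is not picked. This means $h\leq j\leq k$ if $o_j$ is negative, and $h\geq j>k$ if $o_j$ is positive. So all witnesses are true literals, and we obtain a solution. A switch changes it in at most one variable.

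Conversely, the states representing a given solution are joined to each other by changing witnesses one at a time. If two solutions differ only in $y$, then every clause has a true literal on a variable other than $y$. With these literals as witnesses, $y$ can be moved from one extreme position to the other through legal states.
\end{proof}

\subsection{Realization of the forms by edges}

We build an undirected graph $S$ with vertex set $U$, the \emph{skeleton}, as follows.
\begin{itemize}
\item Start with a complete graph on $z_1,\dots,z_d$, the \emph{base}.
\item For each coordinate $\xi$, add a vertex, also denoted $\xi$, joined to $z_1,\dots,z_{d-1}$.
\item For each group $g$, add a vertex, also denoted $g$, joined to $z_1,\dots,z_d$.
\item For each form $L$ with support $\xi_1,\dots,\xi_r$, put $w_1=\xi_1$. For $t=2,\dots,r$, add a new vertex $w_t$ joined to $w_{t-1}$, $\xi_t$ and $z_1,\dots,z_{d-2}$. Write $w_L=w_r$. Finally, add an edge $e_L$ joining $w_L$ to $z_d$ if $L$ is permanent, and to $g$ if $L$ belongs to the group $g$.
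\end{itemize}
For a state $\sigma$, let $S_\sigma$ be obtained from $S$ by deleting the edges $e_L$ of the forms that are not picked. Since there are as many picked forms as coordinates, $S_\sigma$ has $\binom d2+d(|U|-d)=d|U|-\binom{d+1}2$ edges.

\begin{lem}\label{lem:skeleton}
The nonzero coefficients of the forms can be chosen so that, for every state $\sigma$, the graph $S_\sigma$ is minimally rigid in $\R^d$ if and only if $\sigma$ is regular.
\end{lem}

\begin{proof}
Place the vertices at points $p_u$ with algebraically independent coordinates. The base is rigid, and a trivial infinitesimal motion that vanishes on it is zero. So $S_\sigma$ is rigid if and only if it has no nonzero infinitesimal motion vanishing on the base.

Consider first such motions in the absence of all the edges $e_L$. The group vertices are at rest. The velocity of each coordinate vertex $\xi$ ranges freely over a line, which we parametrize by the coordinate $\xi$. The velocity of each $w_t$ with $t\geq2$ is a linear function of those of $w_{t-1}$ and $\xi_t$. The edge $e_L$ therefore imposes one linear equation on the coordinates $\xi_1,\dots,\xi_r$ of the support of $L$. It remains to show that all its coefficients are nonzero, for we can then take them as the coefficients of $L$.

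Let $\xi_t$ move alone among the coordinate vertices, with a nonzero velocity that is a rational function of the positions of $\xi_t,z_1,\dots,z_{d-1}$. The velocity of $w_s$ is then a rational function of the positions of $z_1,\dots,z_{d-1}$, of the coordinate vertices, and of $w_1,\dots,w_s$. Now if a vertex $u$ has a nonzero velocity $q$ that is a rational function of positions other than $p_{u'}$, then $(p_u-p_{u'})^Tq\neq0$ by algebraic independence. An edge $uu'$ is then not preserved if $u'$ is at rest. Applying this repeatedly shows that $w_t,\dots,w_r$ all move. Applying it once more, with $u'$ equal to $z_d$ or to the group vertex, shows that the equation of $e_L$ is not satisfied. So the coefficient of $\xi_t$ is nonzero.
\end{proof}

\subsection{Edges that cannot be reoriented}

The next construction is where $d\geq3$ is needed. It is based on one half of the classical ``double banana'' graph (see \cite{Whiteley}), and lets a third agent bear the cost of a constraint between two others.

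Let $vw$ be an edge of a graph $F$, and let $x_1,\dots,x_{d-2}$ be distinct vertices other than $v$ and $w$. To replace $vw$ by a \emph{brace}, we delete it and add vertices $a_1,\dots,a_d$ joined to each other and to $v$ and $w$. For $i\leq d-2$, we also join $a_i$ to $x_1,\dots,x_{d-1-i}$. We call $x_1$ the \emph{carrier} of the brace and $a_1x_1$ its \emph{carrier edge}.

\begin{lem}\label{lem:brace}
Let $F'$ be obtained from $F$ by replacing $vw$ by a brace.
\begin{itemize}
\item[(a)] $F'$ is minimally rigid in $\R^d$ if and only if $F$ is.
\item[(b)] $F'-a_1x_1$ is not rigid in $\R^d$.
\item[(c)] The new edges can be oriented so that each $a_i$ has out-degree $d$, and the only new edge leaving a vertex of $F$ is $(x_1,a_1)$.
\end{itemize}
\end{lem}

\begin{proof}
Let $F''=F'+vw-a_1a_d$. The complete graph on the $d+2$ vertices $v,w,a_1,\dots,a_d$ is a circuit of the rigidity matroid. Hence $F'$ and $F''$ have the same rank, and this remains true if $a_1x_1$ is deleted from both. The graph $F''$ is obtained from $F$ by adding $a_1,\dots,a_d$ in this order, each with exactly $d$ edges. Adding a vertex with $j\leq d$ edges increases the rank by $j$. So $F'$ has $d$ more vertices than $F$, and both its rank and its number of edges exceed those of $F$ by $d^2$. This gives (a). The rank of $F'-a_1x_1$ exceeds that of $F$ by only $d^2-1$, which gives (b).

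For (c), first direct the edges from each $a_i$ towards its neighbors in $F$ and towards the $a_j$ with $j<i$. Then $a_d$ has out-degree $d+1$ and the other $a_i$ have out-degree $d$. Now reverse $(a_d,a_1)$ and $(a_1,x_1)$.
\end{proof}

\begin{thm}\label{thm:hard}
For each fixed $d\geq3$, it is PSPACE-complete to decide whether two formations in $\R^d$ with the same undirected sensing graph and the same out-degrees are equivalent. Moreover, for infinitely many $n$, there are equivalent formations on $n$ vertices between which $2^{\Omega(n^{1/6})}$ edge reorientations are needed. Both statements hold even if the degrees of freedom are all held by $d$ mutually adjacent vertices, with out-degrees $0,1,\dots,d-1$.
\end{thm}

\begin{proof}
Minimal rigidity can be certified by integer positions of polynomial bit size at which the rigidity matrix has full rank. A sequence of reorientations can therefore be guessed and checked step by step in polynomial space. By Savitch's theorem, the problem is in PSPACE.

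For hardness, start from the skeleton of a formula $\varphi$. Call an edge of $S$ \emph{fixed} unless it lies in the base or is the edge $e_L$ of a non-permanent form. We shall replace each fixed edge by a brace, and must first choose the carriers.

Give $d-s_g$ tokens to each group vertex $g$, and $d$ tokens to every other vertex of $S$ outside the base. By the edge count of $S_\sigma$, the number $T=d(|U|-d)-\sum_g s_g$ of tokens equals the number of fixed edges. There are at least four coordinates, so $T\geq4d$. Call a token and a fixed edge compatible if the owner of the token is not an end of the edge. An edge is incompatible with at most $2d$ tokens. A token is incompatible with at most $d+1$ edges, since by construction no vertex outside the base meets more than $d+1$ fixed edges. The bipartite compatibility graph thus has minimum degree at least $T/2$, and has a perfect matching by Hall's theorem.

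Replace each fixed edge by a brace whose carrier owns the matched token, choosing $x_2,\dots,x_{d-2}$ among the other vertices of $U$. Let $H$ be the resulting graph. It is computed in polynomial time, and its size is linear in that of $\varphi$. By Lemma \ref{lem:brace}(b), applied to each brace as if it were the last one inserted, every formation in $H$ uses all the carrier edges.

For a state $\sigma$, let $G_\sigma$ consist of the edges $(z_i,z_j)$ with $j<i$, of the braces oriented as in Lemma \ref{lem:brace}(c), and of the edges $(g,w_L)$ for the forms $L$ picked in each group $g$. Then $z_i$ has out-degree $i-1$, and all the other vertices have out-degree $d$. By Lemmas \ref{lem:skeleton} and \ref{lem:brace}(a), $G_\sigma$ is a formation in $H$ if and only if $\sigma$ is regular.

Consider an edge reorientation of such a formation. The edge taken is unused, so it is the edge $gw_L$ of a form $L$ that is not picked, and the agent that acts is $g$ or $w_L$. All the edges leaving $w_L$ are carrier edges, which cannot be dropped. So the agent is $g$, and it drops the edge of another form of its group. The edge reorientations of $G_\sigma$ thus correspond exactly to the switches of $\sigma$.

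Hardness now follows from Proposition \ref{prop:switch} and \cite{GKMP}. So does the lower bound, since a 3-CNF formula on $p$ variables has $O(p^3)$ distinct clauses, which gives $n=O(p^3)$.
\end{proof}

\begin{rem}\label{rem:leaders}
The formations in this proof have a single leader, so for $d=3$ they are also structurally persistent in the sense of \cite{YHFAB}. If two leaders are allowed, even the globally rigid graph $K_{d+2}$ contains inequivalent formations with the same out-degrees when $d\geq3$. Indeed, restrict the oriented brace to $v,w,a_1,\dots,a_d$. The only unused edge joins the leaders $v$ and $w$, which have nothing to drop. No reorientation is possible, and the directed cycle $a_1,a_d,a_2$ cannot be reversed.
\end{rem}

\section{Conclusions and future work}\label{sec:concl}

We have determined what agents in the plane can achieve by changing their own targets one at a time within a symmetric sensing graph. The loads in the $M$-components are the only invariants, and a quadratic number of operations always suffices. In a globally rigid sensing graph, any formation can thus be replaced by any other with the same out-degrees, without removing an agent or moving a degree of freedom. From dimension three on, the same reachability problem is PSPACE-complete. The difference comes from the braces, which allow the responsibility for a distance to rest with a third agent.

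Three questions remain. First, we do not know whether the quadratic bound of Theorem \ref{thm:main} can be replaced by a linear one. Second, the complexity of the two-dimensional problem with arbitrary one-way sensing is open; Remark \ref{rem:oneway} only covers the case where the two-way links already form a reorganizable graph. Third, the sensing graphs of Theorem \ref{thm:hard} have edges that are indispensable for rigidity, and the example of Remark \ref{rem:leaders} has two leaders. It is therefore still possible that in a globally rigid three-dimensional sensing graph, any two formations with the same out-degrees and at most one leader are equivalent.

Finally, our results concern the information structure only. Persistence does not by itself ensure the stability of a given feedback law \cite{TZDS}, and it would be useful to know which reorganizations can be carried out while also preserving stability.

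\end{document}
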